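# The Minimax Exponent of Nonstationary Low-Rank MDPs Is 5/11

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Yang and Liang (2023) introduced reinforcement learning in nonstationary low-rank Markov decision processes (MDPs), where the representation, the state embedding and the reward may all change over $K$ rounds. They bounded the average dynamic suboptimality gap by $\tilde O((\Delta/K)^{1/6})$. Here $\Delta$ is the sum of the square-root variation of the kernels, the variation of the representation, and the path length of the optimal policy. We show that the optimal exponent is $5/11$. More generally, we determine the minimax gap for all values of the two budgets in their bound, up to a factor polynomial in the rank, the horizon, the number of actions and logarithms. The lower bound uses rank two and horizon three. The matching algorithm is parameter-free and needs neither bounded densities nor reachability. We also show that a drifting representation is strictly harder than a drifting embedding: with a fixed reward, the respective exponents are $5/11$ and $1/2$.

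## 1 Introduction

Guarantees for reinforcement learning (RL) in a changing environment depend on how change is measured. One may count the movement of the model or the movement of the optimal policy. In multi-armed bandits, the first choice gives an average loss with exponent $1/3$ (Besbes et al., 2014), and the second gives $1/2$ (Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023).

Cheng et al. (2023) studied low-rank MDPs with an unknown representation and used both kinds of budget. Let $u$ be the per-round variation of the model, measured by square-root total variation plus representation drift. Let $v$ be the per-round total variation of the kernels and the optimal policy. Their algorithms PORTAL and Ada-PORTAL have average gap $\tilde O(u^{1/6}+v^{1/3})$. They give no lower bound.

Two difficulties stand in the way of the optimal rate. (a) The usual hard instances change the optimal policy whenever they redraw the model. At $u=v$ they prove only a lower bound of $v^{1/2}$. (b) Balancing estimation error against drift in a window gives only $v^{1/3}$. Doing better requires keeping information about the optimal policy after the data have become useless for estimating the current model.

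The **main contribution** of this paper is that the minimax gap has order

$$
R(u,v)=v+\min\{u^{2/5},\;u^{2/11}v^{3/11},\;v^{3/7}\}. \tag{1}
$$

In particular, $R(v,v)\asymp v^{5/11}$, so neither familiar exponent is correct.

- We prove a lower bound of order $R(u,v)$ under all the assumptions of Cheng et al. (Theorem 4.1). A gap of order $K^{-5/11}$ is unavoidable even when the reward is fixed, one policy is optimal in every round, and every variation budget is at most one.
- We give a parameter-free algorithm, SAGE, that attains (1) under realizability alone (Theorem 5.1). Like PORTAL, it uses $H$ episodes per round. It is not computationally efficient.
- We identify the cause of the exponent (Theorem 5.3). The rate $\sqrt v$ is attainable if the representation and reward are fixed, and also if optimal actions are unique.

## 2 Related Works

**Nonstationary RL: Model Variation.** The block construction of Besbes et al. (2014) underlies the cube-root lower bounds for tabular and linear MDPs (Mao et al., 2021; Zhou et al., 2020). Gerogiannis et al. (2026) give lower bounds for piecewise-stationary MDPs. Wei and Luo (2021) and Feng et al. (2023) give upper bounds with general function approximation. These results do not constrain the path length of the optimal policy. The two-armed block construction is the case $m=1$ of our instance, and it yields $\min\{u^{2/5},v^{1/2}\}$.

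**Nonstationary RL: Policy Variation.** Fei et al. (2020) and Zhong et al. (2021) obtain cube-root dependence on the path length. Square-root dependence is known for fixed kernels (Zhao et al., 2022; Li et al., 2024). Chen, Yang and Zhang (2022) combine a switching budget with a variation budget in bandits. We know of no earlier matching bounds for the budgets studied here.

**Stationary Low-rank MDPs.** Agarwal et al. (2020) and Uehara et al. (2022) established polynomial sample complexity. Huang and Cheng (2026) give near-matching upper and lower bounds. We leave the polynomial factors unoptimized.

**Techniques.** The lower bound combines Assouad's method (Tsybakov, 2009) with a second-moment calculation for mixtures. The upper bound borrows the following ideas.

- Model tracking uses fixed share (Herbster and Warmuth, 1998) and the Soft-Bayes update (Orseau et al., 2017).
- Exploration uses barycentric spanners (Awerbuch and Kleinberg, 2008), applied to low-rank MDPs by Huang et al. (2023), and coverability (Xie et al., 2023).
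- Our estimation game is of the type studied by Foster et al. (2021) and Chen, Mei and Bai (2022). Its symmetrization resembles that of Angluin and Dohrn (2017).
- Ignoring small disagreements between models is due to Amortila et al. (2024). We use an online version based on Scheffé tests (Devroye and Lugosi, 2001).
- Experts that guess the rounds in which a learner needs correction go back to Ben-David et al. (2009).
- Aggregation uses ML-Prod (Gaillard et al., 2014) with doubly robust estimates (Jiang and Li, 2016; Kallus and Uehara, 2020). Zhang (2026) also reduces transition error to squared Hellinger distance, for a fixed tabular kernel.

## 3 Formulation

**Notations.** For probability densities, let $\mathrm{TV}(p,q)=\frac12\int|p-q|$ and $D(p,q)=\int(\sqrt p-\sqrt q)^2$. Recall that $\sqrt D$ is a metric, $\mathrm{TV}^2\le D\le2\,\mathrm{TV}$, and $D\le\mathrm{KL}\le\chi^2$. We abbreviate $z=(s,a)$ and $pf=\int f\,dp$. We write $X\lesssim Y$ if $X\le CY$, where $C$ is a fixed polynomial in $d,A,H$ and $\log(K|\Phi||\Psi|/\delta)$. Throughout, $K,H\ge2$.

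### 3.1 Episodic Low-rank MDPs

An MDP has state space $\mathcal S$, $A$ actions, horizon $H$ and initial state $s_1$. Rewards are nonnegative and sum to at most one along every sequence of $H$ state-action pairs. Policies are Markov and may randomize. A kernel has rank $d$ if its density is $\langle\phi(z),\mu(s')\rangle$, where $\phi$ and $\mu$ take values in $\mathbb R^d$, $\|\phi\|_2\le1$, and $\|\int\mu f\|_2\le\sqrt d$ for all $f:\mathcal S\to[0,1]$.

For kernels $P=(P_h)_h$ and reward $r$, the value functions are $V^\pi_{h,P,r}$, $V^\star_{h,P,r}$ and $Q^\star_{h,P,r}$. The *action gap* is

$$
G_h^{P,r}(s,a)=V^\star_{h,P,r}(s)-Q^\star_{h,P,r}(s,a)\in[0,1].
$$

A policy is *optimal* if it plays only actions with zero gap.

### 3.2 Changing Kernels and Rewards

In round $k\in[K]$, the environment chooses kernels $P_h^k=\langle\phi_h^k,\mu_h^k\rangle$ and a reward $r^k$, possibly based on earlier rounds. The learner chooses a target policy $\pi^k$ based on earlier rounds and runs $E$ exploration episodes with policies of its choice. It then observes the function $r^k$.

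**Assumption 3.1 (Realizability).** The learner knows finite classes $\Phi,\Psi$, normalized as above, that contain every $\phi_h^k$ and $\mu_h^k$ respectively.

Cheng et al. also assume that densities are bounded above and bounded away from zero (reachability). Our hard instances satisfy both conditions, and our algorithm uses neither.

### 3.3 Evaluation Metric and Budgets

Write $V_k^\pi=V^\pi_{1,P^k,r^k}(s_1)$ and $V_k^\star=\sup_\pi V_k^\pi$. The metric is

$$
\mathrm{Gap_{Ave}}=\frac1K\sum_{k=1}^K\big(V_k^\star-V_k^{\pi^k}\big).
$$

Let $\pi^{\star,k}$ be any sequence of optimal policies, and put $\kappa_h^k=\sup_z\mathrm{TV}(P_h^{k+1}(\cdot|z),P_h^k(\cdot|z))$. With sums over $k<K$ and $h\le H$, define

$$
\Delta^P=\sum\kappa_h^k,\qquad \Delta^{\sqrt P}=\sum\sqrt{\kappa_h^k},\qquad \Delta^\phi=\sum\sup_z\|\phi_h^{k+1}(z)-\phi_h^k(z)\|_2,
$$

$$
\Delta^\pi=\sum\sup_s\mathrm{TV}\big(\pi_h^{\star,k+1}(\cdot|s),\pi_h^{\star,k}(\cdot|s)\big).
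$$

For $u,v\in[1/K,1]$, an environment *has budgets $(u,v)$* if

$$
\Delta^{\sqrt P}+\Delta^\phi\le uK,\qquad \Delta^P+\Delta^\pi\le vK.
$$

These are the two combinations in the guarantee for Ada-PORTAL.

## 4 Hard Instance and Lower Bound

### 4.1 The Hidden-Cell Instance

The instance has integer parameters $m,n\ge1$ and an amplitude $\epsilon\in(0,1/2]$.

**Step 1. The MDPs.** Let $\mathcal S=[0,1)$ and $H=3$, with actions $\pm1$. Let $\zeta$ equal $+1$ on the left half of $\mathcal S$ and $-1$ on the right half. The kernels at steps 1 and 3 are uniform. At step 2,

$$
P_2(s'|s,a)=1+af(s)\zeta(s')=\Big\langle\Big(\tfrac{1+af(s)}2,\tfrac{1-af(s)}2\Big),\;\big(1+\zeta(s'),\,1-\zeta(s')\big)\Big\rangle .
$$

The only reward is $\mathbf 1\{\zeta(s_3)=1\}$. Divide $\mathcal S$ into $m$ equal cells. The function $f$ equals $\epsilon$ or $-\epsilon$ on one *active* cell and vanishes elsewhere. Including $f=0$ for steps 1 and 3, we have $|\Phi|=2m+1$ and $|\Psi|=1$.

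**Step 2. The schedule.** Group the rounds into blocks of $n$, and the blocks into epochs of $m^2$. The last block and epoch may be incomplete. Each epoch draws uniform signs $\sigma\in\{\pm1\}^m$. Each block draws a uniform active cell $I$ and sets $f=\epsilon\sigma_I$ on it. All draws are independent.

Both actions are optimal outside the active cell. Hence the policy that plays $\sigma_i$ in cell $i$ at step 2, and $+1$ at the other steps, is optimal throughout the epoch.

### 4.2 Theoretical Guarantee

We first explain the scaling. When $n\approx m/\epsilon^2$, a block is too short to reveal its active cell. It then carries only about $1/m^2$ units of information on each sign, compared with $1/m$ if the active cell were announced. The signs therefore stay hidden for $m^2$ blocks, at a cost of about $\epsilon/m$ per round. For a single epoch with $\Delta^{\sqrt P}\approx m^2\sqrt\epsilon\approx1$, this gives $\epsilon\approx m^{-4}$, $K\approx m^{11}$, and a gap of $m^{-5}$.

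**Theorem 4.1.** Let $E\ge1$ and $u,v\in[1/K,1]$. There is a model class with $d=A=2$, $H=3$, $|\Psi|=1$, $|\Phi|\le2K+1$ and all densities in $[1/2,3/2]$ for which the following holds. For every learner, some realizable environment, fixed in advance and with budgets $(u,v)$, satisfies

$$
\Pr\Big(\mathrm{Gap_{Ave}}\ge\frac{R(u,v)}{320\sqrt E}\Big)\ge\frac18 .
$$

If $u\ge v^{5/2}$, the reward is fixed and known. If $v=1/K$, then also $\Delta^\pi=0$.

The proof is in Appendix A. The rate has four regimes, and the last two require hidden cells.

| Range of $u$ | Order of $R(u,v)$ |
|---|---|
| $u\le v^{5/2}$ | $v$ |
| $v^{5/2}\le u\le v^{5/4}$ | $u^{2/5}$ |
| $v^{5/4}\le u\le v^{6/7}$ | $u^{2/11}v^{3/11}$ |
| $u\ge v^{6/7}$ | $v^{3/7}$ |

## 5 Parameter-free Algorithm: SAGE

**Summary of Design Ideas.** SAGE (Sparse Advice and Gap Estimation) learns action gaps larger than about $\epsilon$ from recent data. For smaller gaps, it simulates experts that are told a model in a few rounds. Because the optimal policy moves little, a small amount of correct advice suffices. SAGE competes with all advice sequences, using value estimates whose bias is quadratic in the model error.

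Let $\mathcal P$ be the set of transition kernels $\langle\phi,\mu\rangle$ with $\phi\in\Phi$ and $\mu\in\Psi$. The kernel at step $H$ is irrelevant, so the set of models is $\mathcal M=\mathcal P^{H-1}$. Let $\mathbb P_M^\pi$ and $\mathbb E_M^\pi$ denote the law of $(z_1,\dots,z_H)$ and its expectation. Put

$$
D_\pi(M,P)=D(\mathbb P_M^\pi,\mathbb P_P^\pi),\qquad D^\star(M,P)=\sup_\pi D_\pi(M,P).
$$

The policy $\pi[h]$ follows $\pi$ except for a uniform action at step $h$. Let $\mathcal G=\{2^{-j}:0\le j\le\lceil\log_2K\rceil\}$.

A *tracker* on a finite set $\mathcal X$ starts from the uniform distribution $w^1$. Given positive multipliers with $\sum_xw^k(x)\lambda^k(x)=1$, it sets

$$
w^{k+1}(x)=\Big(1-\frac1K\Big)w^k(x)\lambda^k(x)+\frac1{K|\mathcal X|}. \tag{2}
$$

**Step 1. Reference Model (one episode).** Keep a tracker on $\mathcal M$, and let $\mathbb W^{k,\pi}=\sum_Mw^k(M)\mathbb P_M^\pi$. Draw a model $\hat M^k\in\mathcal M$ and a policy $\tilde\pi$ so that

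$$
\mathbb E\,D^\star(\hat M^k,P)\le C_0\,\mathbb E\,D(\mathbb W^{k,\tilde\pi},\mathbb P_P^{\tilde\pi})\quad\text{for all }P\in\mathcal M, \tag{3}
$$

where $C_0=2^{10}dAH^3$. Lemma B.6 shows that this is possible. Run $\tilde\pi$, observe the trajectory $\tau$, and use the multipliers

$$
\lambda^k(M)=\frac12+\frac12\,\frac{d\mathbb P_M^{\tilde\pi}}{d\mathbb W^{k,\tilde\pi}}(\tau).
$$

**Step 2. Estimation of Large Gaps ($H-1$ episodes).** For each $h<H$, apply Lemma B.5(a) to $\hat M^k$ and the family of all policies, obtaining a set $\Gamma$. Run $\pi[h]$ for a uniform $\pi\in\Gamma$, and record the transition $(z_h,s_h')$ at step $h$.

Let $\nu_h^k$ and $\hat\nu_h^k$ be the laws of this $z_h$ under $P^k$ and $\hat M^k$. By Lemma B.5(a), the step-$h$ state-action law of any policy $\pi$ in $\hat M^k$ has a density $\omega_h^\pi\in[0,2dA]$ with respect to $\hat\nu_h^k$.

For each $\epsilon\in\mathcal G$ and $h<H$, keep a tracker $w^k_{\epsilon,h}$ on $\mathcal P$. For $P,P'\in\mathcal P$, put $p=P(\cdot|z_h)$, $p'=P'(\cdot|z_h)$, $t=\frac12\operatorname{sign}(p-p')$, and

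$$
\psi(P,P')=\mathbf 1\{\mathrm{TV}(p,p')>4\epsilon\}\Big(t(s_h')-\frac{pt+p't}2\Big).
$$

Use the multipliers

$$
\lambda^k_{\epsilon,h}(P)=1+\frac\epsilon2\sum_{P'}w^k_{\epsilon,h}(P')\,\psi(P,P').
$$

They are admissible because $|\psi|\le1$ and $\psi$ is antisymmetric. Let $\tilde P_h^k=\sum_Pw^k_{\epsilon,h}(P)P$. Once $r^k$ is revealed, set

$$
\ell_h^k=\big(G_h^{\tilde P^k,r^k}-10H\epsilon\big)_+ .
$$

Both $\tilde P^k$ and $\ell^k$ depend on $\epsilon$.

**Step 3. Experts with Advice.** An expert is a triple $e=(\epsilon,\gamma,\mathbf b)$, with $\epsilon,\gamma\in\mathcal G$ and $\mathbf b\in(\mathcal M\cup\{\bot\})^K$. Let $n_e$ count the entries of $\mathbf b$ other than $\bot$. The expert starts with the uniform policy. After round $k$, it sets

$$
c_h^k=\begin{cases}\gamma\,\ell_h^k,&b_k=\bot,\\ \mathbf 1\{G_h^{b_k,r^k}>0\},&b_k\in\mathcal M,\end{cases}
$$

$$
\pi_h^{e,k+1}(a|s)=\pi_h^{e,k}(a|s)\big(1-c_h^k(s,a)\big)+\frac1A\big\langle\pi_h^{e,k}(\cdot|s),c_h^k(s,\cdot)\big\rangle. \tag{4}
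$$

Its prior weight is $W_e^1=\frac16|\mathcal G|^{-2}(K|\mathcal M|)^{-n_e}$. These weights sum to $\frac16(1+1/K)^K<\frac12$.

**Step 4. Target Policy.** Put $L_e=\log(1/W_e^1)$ and $\eta_e=\frac12\min\{1,\sqrt{L_e/K}\}$. At the start of round $k$, draw $e$ with probability $p_e^k\propto\eta_eW_e^k$ and output $\pi^k=\pi^{e,k}$. At the end of the round, write $\hat V_h^\pi=V^\pi_{h,\hat M^k,r^k}$ and compute

$$
J^k(\pi)=\hat V_1^\pi(s_1)+\sum_{h<H}\omega_h^\pi(z_h)\Big(\hat V_{h+1}^\pi(s_h')-(\hat M_h^k\hat V_{h+1}^\pi)(z_h)\Big).
$$

Note that $|J^k|\le3dAH$. Update the weights by

$$
W_e^{k+1}=W_e^k(1+\eta_ey_e^k),\qquad y_e^k=\frac{J^k(\pi^{e,k})-\sum_{e'}p_{e'}^kJ^k(\pi^{e',k})}{6dAH}\in[-1,1].
$$

**Theorem 5.1.** Under Assumption 3.1, for every $\delta\in(0,1)$, with probability at least $1-\delta$, SAGE satisfies

$$
\mathrm{Gap_{Ave}}\lesssim R(u,v)
$$

for every pair of budgets $(u,v)$ that the environment has.

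**Corollary 5.2.** Let $2\le\Delta\le K$. Over environments with $\Delta^{\sqrt P}+\Delta^\phi+\Delta^\pi\le\Delta$, the minimax gap with $H$ episodes per round is $(\Delta/K)^{5/11}$, up to the factors hidden by $\lesssim$.

*Proof.* Use Theorem 4.1 with $u=v=\Delta/(2K)$. Since $\Delta^P\le\Delta^{\sqrt P}$, Theorem 5.1 applies with $u=v=\Delta/K$. ∎

The hard instance combines a moving representation with ties between actions. The next theorem shows that it needs both.

**Theorem 5.3.** The expert pool can be enlarged, preserving Theorem 5.1, so that on the same event $\mathrm{Gap_{Ave}}\lesssim\sqrt v$ in each of these cases:

1. The representation and the reward do not depend on $k$.
2. In every round, the optimal action is unique at every step and state.

In the first case, this rate is optimal when $u=v$.

**Comparison with Cheng et al. (2023).** Their exponent $1/6$ improves to $5/11$ and no further, with or without their density assumptions. For a fixed representation they obtain exponent $1/4$. If the reward is also fixed, the optimal exponent is $1/2$. With the embedding and the reward fixed instead, it remains $5/11$ by Theorem 4.1.

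Theorems 5.1 and 5.3 are proved in Appendices B and C.

## 6 Conclusion

We determined the optimal dependence of the average dynamic suboptimality gap on the number of rounds and on both budgets of Cheng et al. A drifting representation can hide a stable optimal policy by changing where that policy matters. We have not determined the optimal polynomial factors, the rate for a fixed representation with adversarial rewards, or whether an oracle-efficient algorithm attains (1).

## References

- Abbasi-Yadkori, Y., György, A., and Lazić, N. A new look at dynamic regret for non-stationary stochastic bandits. *JMLR*, 2023.
- Agarwal, A., Kakade, S., Krishnamurthy, A., and Sun, W. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.
- Amortila, P., Cao, T., and Krishnamurthy, A. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.
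- Angluin, D. and Dohrn, T. The power of random counterexamples. *ALT*, 2017.
- Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *JCSS*, 2008.
- Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.
- Besbes, O., Gur, Y., and Zeevi, A. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.
- Chen, F., Mei, S., and Bai, Y. Unified algorithms for RL with decision-estimation coefficients. arXiv preprint, 2022.
- Chen, N., Yang, S., and Zhang, H. Bridging adversarial and nonstationary multi-armed bandit. arXiv:2201.01628, 2022.
- Cheng, Y., Yang, J., and Liang, Y. Provably efficient algorithm for nonstationary low-rank MDPs. arXiv:2308.05471, 2023.
- Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- Fei, Y., Yang, Z., Wang, Z., and Xie, Q. Dynamic regret of policy optimization in non-stationary environments. *NeurIPS*, 2020.
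- Feng, S., Yin, M., Huang, R., Wang, Y.-X., Yang, J., and Liang, Y. Non-stationary reinforcement learning under general function approximation. arXiv:2306.00861, 2023.
- Foster, D., Kakade, S., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv preprint, 2021.
- Gaillard, P., Stoltz, G., and van Erven, T. A second-order bound with excess losses. *COLT*, 2014.
- Gerogiannis, A., Huang, Y.-H., and Veeravalli, V. DARLING: Detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684, 2026.
- Herbster, M. and Warmuth, M. Tracking the best expert. *Machine Learning*, 1998.
- Huang, A., Chen, J., and Jiang, N. Reinforcement learning in low-rank MDPs with density features. *ICML*, 2023.
- Huang, R. and Cheng, J. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.
- Jiang, N. and Li, L. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.
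- Kallus, N. and Uehara, M. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*, 2020.
- Li, L.-F., Zhao, P., and Zhou, Z.-H. Near-optimal dynamic regret for adversarial linear mixture MDPs. arXiv:2411.03107, 2024.
- Mao, W., Zhang, K., Zhu, R., Simchi-Levi, D., and Başar, T. Near-optimal model-free reinforcement learning in non-stationary episodic MDPs. *ICML*, 2021.
- Orseau, L., Lattimore, T., and Legg, S. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.
- Suk, J. and Kpotufe, S. Tracking most significant arm switches in bandits. *COLT*, 2022.
- Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Uehara, M., Zhang, X., and Sun, W. Representation learning for online and offline RL in low-rank MDPs. *ICLR*, 2022.
- Wei, C.-Y. and Luo, H. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.
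- Xie, T., Foster, D., Bai, Y., Jiang, N., and Kakade, S. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- Zhang, M. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
- Zhao, P., Li, L.-F., and Zhou, Z.-H. Dynamic regret of online Markov decision processes. arXiv:2208.12483, 2022.
- Zhong, H., Yang, Z., Wang, Z., and Szepesvári, C. Optimistic policy optimization is provably efficient in non-stationary MDPs. arXiv:2110.08984, 2021.
- Zhou, H., Chen, J., Varshney, L., and Jagmohan, A. Nonstationary reinforcement learning with linear function approximation. arXiv:2010.04244, 2020.

# Supplementary Materials

## A Proof of Theorem 4.1

### A.1 Information Bound

**Lemma A.1.** If $En\epsilon^2\le m/32$, then every learner has expected gap at least $\epsilon/(4m)$ in each round of the hidden-cell instance.

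*Proof.* An episode can be generated as follows. Draw a uniform cell $i$, and a sign $Y$ whose mean is the value of $f$ on that cell. Draw $s_2$ uniformly from the cell. Given $a_2$, draw $s_3$ uniformly from $\{\zeta=a_2Y\}$. The pairs $(i,Y)$ do not depend on the actions. We may therefore give the learner all of them in advance, $N=En$ per block.

Fix a round. Condition on its block having active cell $j$, and on all signs of all epochs except $\sigma_j$ in its own epoch. We bound the KL divergence between the laws of the data under $\sigma_j=+1$ and $\sigma_j=-1$. Blocks are independent under both laws, and other epochs contribute nothing. Put $\alpha=\epsilon^2/m$, so that $\alpha N\le1/32$.

The current block contributes

$$
N\,\frac\epsilon m\log\frac{1+\epsilon}{1-\epsilon}\le4\alpha N .
$$

Now consider another block of the epoch, which can exist only if $m\ge2$. Let $\mathbb E_0$ denote expectation under $f=0$, and define

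$$
\Lambda_i^\pm=\prod_{t\le N:\,i_t=i}(1\pm\epsilon Y_t),\qquad \Lambda_i=\Lambda_i^{\sigma_i}\quad(i\ne j).
$$

Relative to $f=0$, the two laws of this block have densities $\frac1m(\Lambda_j^\pm+\sum_{i\ne j}\Lambda_i)$. Their $\chi^2$ divergence is

$$
\frac1m\,\mathbb E_0\frac{(\Lambda_j^+-\Lambda_j^-)^2}{\Lambda_j^-+\sum_{i\ne j}\Lambda_i}\le\frac1{m(m-1)^2}\sum_{i\ne j}\mathbb E_0\frac{(\Lambda_j^+-\Lambda_j^-)^2}{\Lambda_i},
$$

where we dropped $\Lambda_j^-$ from the denominator and used convexity of $1/x$. Put $\beta=\alpha/(1-\epsilon^2)\le2\alpha$. Independence of the samples gives

$$
\mathbb E_0\frac{(\Lambda_j^\pm)^2}{\Lambda_i}=(1+\beta+\alpha)^N,\qquad \mathbb E_0\frac{\Lambda_j^+\Lambda_j^-}{\Lambda_i}=(1+\beta-\alpha)^N .
$$

By the mean value theorem, this block contributes at most $4\alpha Ne^{3\alpha N}/(m(m-1))$. There are at most $m^2-1$ such blocks, so the total divergence is at most

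$$
4\alpha N+6\alpha Ne^{3/32}\le11\alpha N<\tfrac12 .
$$

By Pinsker's inequality, every randomized guess of $\sigma_j$ errs with probability at least $1/4$.

The value of a policy is $\frac12+\frac12\mathbb E[a_2f(s_2)]$. Its gap is therefore $\epsilon/m$ times the probability that it plays $-\sigma_j$ at a uniform point of cell $j$. That action is a randomized guess of $\sigma_j$, which proves the claim. ∎

### A.2 Choice of Parameters

At a block boundary, $f$ changes by at most $2\epsilon$ pointwise. The kernel thus changes by at most $\epsilon$ in total variation, and the representation by at most $\sqrt2\,\epsilon\le\sqrt\epsilon$. There are at most $K/n$ block boundaries and at most $K/(m^2n)$ epoch boundaries. The instance has budgets $(u,v)$ provided that

$$
\frac1{m^2n}\le\frac v2,\qquad \frac\epsilon n\le\frac v2,\qquad \frac{2\sqrt\epsilon}n\le u. \tag{5}
$$

Take any $0<g\le\min\{u^{2/5},u^{2/11}v^{3/11},v^{3/7}\}$, and set

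$$
x=\max\{1,g^2/v\},\qquad m=\lceil x\rceil,\qquad \epsilon=\frac{xg}{10\sqrt E},\qquad n=\Big\lceil\frac2{xg^2}\Big\rceil .
$$

Then $m\le K$ and $xg\le1$. Hence $\epsilon\le1/2$, $n\le3/(xg^2)$, and $En\epsilon^2\le3x/100\le m/32$. The three conditions in (5) follow from

$$
\frac1{m^2n}\le\frac{g^2}{2x}\le\frac v2,\qquad \frac\epsilon n\le\frac{x^2g^3}2=\frac12\max\Big\{g^3,\frac{g^7}{v^2}\Big\}\le\frac v2,
$$

$$
\frac{2\sqrt\epsilon}n\le x^{3/2}g^{5/2}=\max\Big\{g^{5/2},\frac{g^{11/2}}{v^{3/2}}\Big\}\le u .
$$

Now $\mathrm{Gap_{Ave}}$ lies in $[0,\epsilon/m]$ and has mean at least $\epsilon/(4m)$ by Lemma A.1. With probability at least $1/8$, it is at least $\epsilon/(8m)\ge g/(160\sqrt E)$. By averaging, the same holds for some fixed schedule. If $v=1/K$, the first condition in (5) leaves no epoch boundary, so $\Delta^\pi=0$.

For the term $v$, keep $f=0$. In each of the first $\lfloor vK\rfloor$ rounds, give reward one to an independent uniform action at step 1. All other rewards are zero. This environment has budgets $(u,v)$. Its gap lies in $[0,\lfloor vK\rfloor/K]$ and has mean $\lfloor vK\rfloor/(2K)$. So, for some fixed reward sequence, the gap is at least $v/8$ with probability at least $1/4$.

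Finally, take $g$ as large as allowed. Use the first construction if $g\ge v$, which holds when $u\ge v^{5/2}$, and the second otherwise. Since $\max\{g,v\}\ge R(u,v)/2$, the theorem follows. ∎

## B Proof of Theorem 5.1

**Proof Sketch and Organization.** Appendix B.1 bounds the errors of the two estimators. Appendix B.2 constructs an expert with small gap and little advice. Appendix B.3 shows that SAGE competes with every expert. Appendix B.4 combines these bounds, and Appendix B.5 proves the two supporting lemmas.

For $\epsilon\in\mathcal G$, define *anchors* $\bar P^k$ as follows. Start with $\bar P^1=P^1$. Keep the previous anchor if it is within $\epsilon$ of $P^k$ in total variation at every $(h,z)$, and otherwise set $\bar P^k=P^k$. Let $N(\epsilon)$ count the resulting constant pieces. Each replacement uses more than $\epsilon$ of $\Delta^P$ and, by subadditivity of the square root, more than $\sqrt\epsilon$ of $\Delta^{\sqrt P}$. Since $uK,vK\ge1$,

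$$
N(\epsilon)\le2K\min\{u\epsilon^{-1/2},\,v\epsilon^{-1}\}. \tag{6}
$$

Define $D_k=D^\star(\hat M^k,P^k)$ and

$$
T=\sqrt K+\min_{\epsilon\in\mathcal G}\big(N(\epsilon)+K\epsilon\big)\lesssim\sqrt K+K\min\{u^{2/3},v^{1/2}\}. \tag{7}
$$

Let $\mathcal F_k$ contain the earlier rounds and $(P^k,r^k)$. Let $\mathcal F_k^+$ also contain Step 1 of round $k$. The draw of $\pi^k$ does not affect exploration in that round, so we place it after $\mathcal F_k^+$.

Lemmas B.1 and B.2 apply Azuma's inequality to $H|\mathcal G|$ sums, with total failure probability $\delta/2$. Lemma B.4 applies it once per expert, with failure probability $\delta W_e^1/2$. We work on the event that all these inequalities hold.

### B.1 Model Estimation Error

**Lemma B.1.** $\sum_kD_k\lesssim T$.

*Proof.* Fix $\epsilon\in\mathcal G$, and condition on $\mathcal F_k$ and $\tilde\pi$. Let $p$, $\bar p$ and $q$ be the trajectory laws under $P^k$, $\bar P^k$ and the tracker's mixture. Then $\mathrm{TV}(p,\bar p)\le H\epsilon$. By (2), $\log\lambda^k(\bar P^k)$ ranges over an interval of length at most $\iota=\log(2K|\mathcal M|)$. Since $\log\frac{1+x}2\ge\frac12\log x$,

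$$
\mathbb E_p\log\lambda^k(\bar P^k)\ge\tfrac12\mathrm{KL}(\bar p\,\|\,q)-H\epsilon\iota\ge\tfrac14D(p,q)-H\epsilon(1+\iota).
$$

The last step uses $D(p,q)\le2D(\bar p,q)+4H\epsilon$. Averaging over $\tilde\pi$ and applying (3) gives

$$
\mathbb E\Big[\frac{D_k}{4C_0}-\log\lambda^k(\bar P^k)\,\Big|\,\mathcal F_k\Big]\le H\epsilon(1+\iota).
$$

Azuma's inequality and Lemma D.3 now give $\sum_kD_k\lesssim N(\epsilon)+K\epsilon+\sqrt K$. ∎

Write $G^k=G^{P^k,r^k}$, and let $\rho_h^k=\rho_h^{P^k}$ be the dominating measure of Lemma B.5(b).

**Lemma B.2.** For every $\epsilon\in\mathcal G$, there are functions $Y_h^k:\mathcal S\to[0,H]$ with these properties:

1. If $G_h^k(s,a)=0$, then $\ell_h^k(s,a)\le2Y_h^k(s)$.
2. Pointwise, $G_h^k\le20H\epsilon\,\mathbf 1\{G_h^k>0\}+\ell_h^k+2Y_h^k$.
3. The sum $\Xi=\sum_{k,h}\rho_h^kY_h^k$ satisfies $\Xi\lesssim N(\epsilon)/\epsilon+T$.

*Proof.* For $h<H$, put $\delta_P(z)=\mathrm{TV}(\bar P_h^k(\cdot|z),P(\cdot|z))$ and

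$$
X_h^k(z)=\sum_Pw^k_{\epsilon,h}(P)\,\delta_P(z)\,\mathbf 1\{\delta_P(z)>4\epsilon\}\in[0,1].
$$

Set $X_H^k=0$. By convexity, $\tilde P_h^k$ is within $5\epsilon+X_h^k(z)$ of $P_h^k$ at $z$.

Let $Y_h^k$ be the optimal value function in $P^k$ for the rewards $X^k$. Backward induction on the Bellman equations gives

$$
\big|Q^\star_{h,\tilde P^k,r^k}(s,a)-Q^\star_{h,P^k,r^k}(s,a)\big|\le5(H-h)\epsilon+Y_h^k(s).
$$

The two action gaps therefore differ by at most $10H\epsilon+2Y_h^k(s)$. This proves the first two properties.

For the third, condition on $\mathcal F_k^+$ and $z_h=z$. Suppose that $\delta_P(z)>4\epsilon$. Under the anchor, $\psi(\bar P_h^k,P)$ has mean $\delta_P(z)/2$. Its range has length at most one, so its mean under $P_h^k$ is at least $\delta_P(z)/2-\epsilon\ge\delta_P(z)/4$.

Consequently, $U=\sum_Pw^k_{\epsilon,h}(P)\psi(\bar P_h^k,P)$ has mean at least $X_h^k(z)/4$. Jensen's inequality gives $U^2\le X_h^k(z)/(4\epsilon)$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

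$$
\mathbb E\big[\log\lambda^k_{\epsilon,h}(\bar P_h^k)\,\big|\,\mathcal F_k^+\big]\ge\Big(\frac\epsilon8-\frac\epsilon{16}\Big)\nu_h^kX_h^k .
$$

The logarithm has absolute value at most $\epsilon$. Azuma's inequality and Lemma D.3 thus give

$$
\sum_k\nu_h^kX_h^k\lesssim N(\epsilon)/\epsilon+\sqrt K. \tag{8}
$$

For any policy $\pi$, two uses of Lemma D.2(a), together with $\omega_h^\pi\le2dA$, give

$$
\mathbb E_{P^k}^\pi X_h^k\le4dA\,\hat\nu_h^kX_h^k+2D_k\le8dA\,\nu_h^kX_h^k+10dA\,D_k .
$$

Also, by Lemma B.5(b),

$$
\rho_h^kY_h^k\le2d\sup_\pi\mathbb E_{P^k}^\pi Y_h^k(s_h)\le2d\sup_\pi\sum_{j<H}\mathbb E_{P^k}^\pi X_j^k .
$$

Sum over $k$ and $h$, and apply (8) and Lemma B.1. ∎

### B.2 An Expert with Little Advice

**Lemma B.3.** For every $\epsilon\in\mathcal G$ and $\theta>0$, some expert $e$ has $n_e\lesssim vK/\theta$ and

$$
\sum_k\big(V_k^\star-V_k^{\pi^{e,k}}\big)\lesssim n_e+K\epsilon\theta+vK+\Xi .
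$$

If $\theta=2dH$, then $n_e=0$.

*Proof.* Choose the largest $\gamma\in\mathcal G$ with $\gamma\Xi\le2dH^2vK$. It exists because $\Xi\le2dH^2K$ and $vK\ge1$. Maximality gives $vK/\gamma\le vK+\Xi$.

For functions $f=(f_h)_h$, write

$$
[f]_k=\sum_h\int\big\langle\pi_h^{e,k}(\cdot|s),f_h(s,\cdot)\big\rangle\,\rho_h^k(ds).
$$

Define the advice recursively. Set $b_k=P^k$ if $[\mathbf 1\{G^k>0\}]_k>\theta$, and $b_k=\bot$ otherwise.

In both cases, $\langle\pi_h^{\star,k},c_h^k\rangle\le2\gamma Y_h^k$ by Lemma B.2. The update (4) then gives, at each state,

$$
\big\langle\pi_h^{e,k+1}-\pi_h^{e,k},\,\pi_h^{\star,k}\big\rangle\ge\frac1A\big\langle\pi_h^{e,k},c_h^k\big\rangle-2\gamma Y_h^k. \tag{9}
$$

Consider the potential

$$
Z_k=\sum_h\int\big\langle\pi_h^{e,k},\pi_h^{\star,k}\big\rangle\,d\rho_h^k\in[0,2dH],
$$

with $\rho^{K+1}=\rho^K$ and $\pi^{\star,K+1}=\pi^{\star,K}$. By Lemma B.5(b), the changes in $\rho^k$ and $\pi^{\star,k}$ decrease it by at most $8dH\Delta^P+2d\Delta^\pi$ in total. Integrating (9) and telescoping yields

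$$
\sum_k[c^k]_k\le A\big(2dH+8dH\Delta^P+2d\Delta^\pi+2\gamma\Xi\big)\lesssim vK. \tag{10}
$$

Every round with advice contributes more than $\theta$ to (10), so $n_e\lesssim vK/\theta$. No such round exists if $\theta=2dH$. The remaining rounds satisfy

$$
\sum_{k:\,b_k=\bot}[\ell^k]_k\lesssim vK/\gamma\le vK+\Xi .
$$

The Bellman equations give $V_k^\star-V_k^\pi=\sum_h\mathbb E_{P^k}^\pi G_h^k$. In a round without advice, Lemma B.2 therefore bounds the expert's gap by

$$
[G^k]_k\le20H\epsilon\theta+[\ell^k]_k+2\sum_h\rho_h^kY_h^k .
$$

A round with advice costs at most one. Summing over rounds proves the lemma. ∎

Optimality of $\pi^{\star,k}$ was needed only $\rho_h^k$-almost everywhere. Under reachability, this holds for any policy that is optimal from $s_1$. Theorem 5.1 therefore covers every comparator sequence allowed by Cheng et al.

### B.3 Competing with the Experts

**Lemma B.4.** For every expert $e$,

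$$
\sum_k\big(V_k^{\pi^{e,k}}-V_k^{\pi^k}\big)\lesssim\sqrt{KL_e}+T .
$$

*Proof.* We first bound the bias of $J^k(\pi)$. Let $p_h$ and $\hat p_h$ be the laws of $z_h$ under $\pi$ in $P^k$ and $\hat M^k$, and put $f_h=(P_h^k-\hat M_h^k)\hat V_{h+1}^\pi$. Telescoping gives $V_k^\pi-\hat V_1^\pi(s_1)=\sum_{h<H}p_hf_h$. Since $\hat\nu_h^k(\omega_h^\pi f_h)=\hat p_hf_h$,

$$
\mathbb E[J^k(\pi)\mid\mathcal F_k^+]-V_k^\pi=\sum_{h<H}\Big((\nu_h^k-\hat\nu_h^k)(\omega_h^\pi f_h)-(p_h-\hat p_h)f_h\Big).
$$

We have $f_h(z)^2\le D(P_h^k(\cdot|z),\hat M_h^k(\cdot|z))$. By Lemma D.2(b), the integral of $f_h^2$ under each of the four measures is at most $4D_k$. By data processing and convexity, both pairs of measures have squared Hellinger distance at most $D_k$. Lemma D.2(a) now gives

$$
\big|\mathbb E[J^k(\pi)\mid\mathcal F_k^+]-V_k^\pi\big|\le4H(2dA+1)D_k. \tag{11}
$$

Next, $\sum_e\eta_eW_e^ky_e^k=0$, so the total weight stays at most one. Hence $\sum_k\log(1+\eta_ey_e^k)\le L_e$, and

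$$
\sum_ky_e^k\le\min\{K,\;L_e/\eta_e+\eta_eK\}\le3\sqrt{KL_e}.
$$

The variable $V_k^{\pi^{e,k}}-V_k^{\pi^k}-6dAH\,y_e^k$ is bounded by $7dAH$ in absolute value. By (11), its mean given $\mathcal F_k^+$ is at most $24dAH\,D_k$. Azuma's inequality at level $\delta W_e^1/2$ and Lemma B.1 finish the proof. ∎

### B.4 Proof of Theorem 5.1

Combine Lemmas B.2–B.4, using $L_e\lesssim1+n_e$ and $n_e\le\sqrt{Kn_e}$. This gives

$$
K\,\mathrm{Gap_{Ave}}\lesssim T+vK+N(\epsilon)/\epsilon+K\epsilon\theta+\sqrt{Kn_e}.
$$

Choose either $\theta=2dH$ or $\theta=(v/\epsilon^2)^{1/3}$, and apply (6). For every $\epsilon\in\mathcal G$,

$$
\mathrm{Gap_{Ave}}\lesssim\frac TK+v+\min\{u\epsilon^{-3/2},\,v\epsilon^{-2}\}+\min\{\epsilon,\,(\epsilon v)^{1/3}\}. \tag{12}
$$

Let $g=R(u,v)-v$. Choose $\epsilon\in\mathcal G$ within a factor two of

$$
\begin{cases}u^{2/5},&u\le v^{5/4},\\ u^{6/11}v^{-2/11},&v^{5/4}\le u\le v^{6/7},\\ v^{2/7},&u\ge v^{6/7}.\end{cases}
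$$

Each value lies in $[1/K,1]$ and makes both minima in (12) of order at most $g$.

It remains to bound $T/K$ using (7). We have $K^{-1/2}\le K^{-5/11}\le g$. The quantity $\min\{u^{2/3},v^{1/2}\}$ is at most $u^{2/5}$, at most $v^{3/7}$, and at most

$$
(u^{2/3})^{3/11}(v^{1/2})^{8/11}\le u^{2/11}v^{3/11}.
$$

Thus $T/K\lesssim g$. ∎

### B.5 Supporting Lemmas

Let $q_h^{M,\pi}$ denote the law of $s_h$ under $\mathbb P_M^\pi$.

**Lemma B.5 (Coverage).** Let $M,P\in\mathcal M$ and $h\le H$.

(a) Every nonempty family of policies has a subfamily $\Gamma$ of size at most $d$ such that $q_h^{M,\pi}\le2\sum_{\pi'\in\Gamma}q_h^{M,\pi'}$ for every $\pi$ in the family.

(b) The envelope $\rho_h^M=\sup_\pi q_h^{M,\pi}$ satisfies $\rho_h^Mf\le2d\sup_\pi q_h^{M,\pi}f$ for all $f\ge0$. Moreover,

$$
\|\rho_h^M-\rho_h^P\|_1\le8d\sum_{j<h}\sup_z\mathrm{TV}\big(M_j(\cdot|z),P_j(\cdot|z)\big).
$$

*Proof.* For $h=1$, all the measures are the point mass at $s_1$. For $h\ge2$, the density of $q_h^{M,\pi}$ is $\langle x_M^\pi,\mu(\cdot)\rangle$, where $M_{h-1}=\langle\phi,\mu\rangle$ and $x_M^\pi=\mathbb E_M^\pi\phi(z_{h-1})$. The pointwise supremum of these densities is a continuous function of $\mu(s)$, so it is measurable. Lemma D.1 gives (a) and the first part of (b).

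Now apply Lemma D.1 to the vectors $(x_M^\pi,x_P^\pi)\in\mathbb R^{2d}$. It gives at most $2d$ policies $\pi_i$ such that, pointwise,

$$
|\rho_h^M-\rho_h^P|\le\sup_\pi|q_h^{M,\pi}-q_h^{P,\pi}|\le2\sum_i|q_h^{M,\pi_i}-q_h^{P,\pi_i}| .
$$

By coupling the transitions, each term of the last sum integrates to at most $2\sum_{j<h}\sup_z\mathrm{TV}(M_j(\cdot|z),P_j(\cdot|z))$. ∎

**Lemma B.6 (Estimation game).** For any family of trajectory laws $(\mathbb W^\pi)_\pi$, some finitely supported distribution of $(\hat M,\tilde\pi)$ satisfies (3).

*Proof.* For each pair of models, fix $\pi_{M,P}$ with $D_{\pi_{M,P}}(M,P)\ge D^\star(M,P)/2$. Restrict $\tilde\pi$ to the finitely many policies $\pi_{M,P}[h]$.

By the minimax theorem, it suffices to prove (3) on average over $P\sim\xi$, for an arbitrary known distribution $\xi$ on $\mathcal M$. Draw $\hat M\sim\xi$ independently. The left side is then $F=\mathbb E_{M,P\sim\xi}D^\star(M,P)$, and we may assume $F>0$.

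Let $n=2dH$. Draw $(M_i,P_i)$ for $i=0,\dots,n$ independently from the tilted law

$$
\xi(M)\,\xi(P)\,D^\star(M,P)/F,
$$

and set $\pi_i=\pi_{M_i,P_i}$. Independently draw $M'\sim\xi$. Call $i$ *covered* if $q_h^{M',\pi_i}\le2\sum_{j\ne i}q_h^{M',\pi_j}$ for all $h<H$. By Lemma B.5(a), at most $dH$ indices are not covered. By exchangeability, index $0$ is covered with probability at least $1/2$.

Now replace the law of $(M_0,P_0)$ by $\xi\otimes\xi$, leaving the other draws unchanged. The last statement becomes

$$
\mathbb E\big[D^\star(M_0,P_0)\,\mathbf 1\{0\text{ is covered}\}\big]\ge F/2. \tag{13}
$$

The triangle inequality gives $D^\star(M_0,P_0)\le4D_{\pi_0}(M',M_0)+4D_{\pi_0}(M',P_0)$. When $0$ is covered, the two inequalities of Lemma D.2(b) give, for every model $M$,

$$
D_{\pi_0}(M',M)\le8AH\sum_{h<H}\sum_{j=1}^nD_{\pi_j[h]}(M',M).
$$

Take $\tilde\pi=\pi_1[h]$ with $h$ uniform in $[H-1]$. Since $\pi_1,\dots,\pi_n$ are independent of $(M',M_0,P_0)$, inequality (13) yields

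$$
F\le256\,dAH^3\,\mathbb E\,D_{\tilde\pi}(M',M_0)\le1024\,dAH^3\,\mathbb E\,D(\mathbb W^{\tilde\pi},\mathbb P_P^{\tilde\pi}).
$$

The last step is the triangle inequality through $\mathbb W^{\tilde\pi}$, with $P\sim\xi$ independent of $\tilde\pi$. ∎

## C Proof of Theorem 5.3

Add an expert for every string $\mathbf b\in(\mathcal M^{dH+1}\cup\{\bot\})^K$. If it has $n$ entries other than $\bot$, give it prior weight $\frac16(K|\mathcal M|^{dH+1})^{-n}$. The total prior weight remains at most one, so all the proofs in Appendix B still apply.

Such an expert starts with the uniform policy. After a round with $b_k=(M_0,\dots,M_{dH})$, it switches to a policy that is greedy for $\sum_iQ^\star_{h,M_i,r^k}$. Otherwise it keeps its policy.

Greedily partition the rounds into at most $1+\Delta^\pi\le2vK$ intervals, each with internal policy variation less than one. On each interval $I$ and at each $(h,s)$,

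$$
\sum_a\min_{k\in I}\pi_h^{\star,k}(a|s)\ge1-\sum_{k,k+1\in I}\mathrm{TV}\big(\pi_h^{\star,k+1}(\cdot|s),\pi_h^{\star,k}(\cdot|s)\big)>0 .
$$

Hence some action $a^\circ$ is optimal at $(h,s)$ throughout $I$.

We give advice once, in the first round of each interval. If optimal actions are unique, copies of that round's model identify $a^\circ$.

If the representation and reward are fixed, the optimal $Q$-functions have the form $r_h+\langle\phi_h,\vartheta_h^k\rangle$ with $\vartheta_h^k\in\mathbb R^d$. As functions of $(h,s,a)$, they span a space of dimension at most $dH+1$. As advice, use models from $I$ whose $Q$-functions span all those of $I$, repeating models if necessary. The action $a^\circ$ maximizes every summand, so any maximizer of the sum ties with $a^\circ$ in every summand. By linearity, it ties with $a^\circ$ in every round of $I$.

In both cases, the expert is optimal except in the first round of each interval, and $L_e\lesssim vK$. Lemma B.4 and (7) give

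$$
K\,\mathrm{Gap_{Ave}}\lesssim vK+K\sqrt v+T\lesssim K\sqrt v .
$$

For the lower bound at $u=v$, take $g=\sqrt v$ in Appendix A.2, so that $m=1$. The step-2 kernel can then be factored with a fixed representation, the one-hot vector of the action, and the changing embedding $(1+\sigma\epsilon\zeta,\,1-\sigma\epsilon\zeta)$. The reward is fixed, and the gap is at least $\sqrt v/(160\sqrt E)$ with probability at least $1/8$. ∎

## D Auxiliary Lemmas

These facts are standard. We include short proofs.

**Lemma D.1 (Barycentric spanner).** A bounded family in $\mathbb R^d$ has a subfamily of size at most $d$ that expresses every member as a linear combination with coefficients in $[-2,2]$.

*Proof.* In the span of the family, choose a basis from the family whose absolute determinant is at least half the supremum. Apply Cramer's rule. ∎

**Lemma D.2 (Hellinger bounds).**

(a) For probability laws $p,q$ and bounded $f$,

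$$
|pf-qf|\le\sqrt{2D(p,q)\,(pf^2+qf^2)} .
$$

If $0\le f\le1$, then also $pf\le2qf+2D(p,q)$.

(b) Let $t_h(z)=D(M_h(\cdot|z),P_h(\cdot|z))$. Then

$$
D_\pi(M,P)\le H\sum_{h<H}\mathbb E_M^\pi t_h,\qquad \mathbb E_M^\pi t_h\le4D_\pi(M,P).
$$

*Proof.* Part (a) follows from Cauchy–Schwarz and from $p\le2q+2(\sqrt p-\sqrt q)^2$.

For (b), consider the hybrid laws that use $M$ through step $h$ and $P$ afterwards. Consecutive hybrids have squared distance $\mathbb E_M^\pi t_h$. The triangle inequality and Cauchy–Schwarz give the first bound.

For the second, let $p$ and $q$ be the laws of $z_h$ under $M$ and $P$. Then

$$
\mathbb E_M^\pi t_h=D(p\otimes M_h,\,p\otimes P_h)\le2D(p\otimes M_h,\,q\otimes P_h)+2D(q,p).
$$

Both divergences on the right are at most $D_\pi(M,P)$ by data processing. ∎

**Lemma D.3 (Fixed share).** If $x^1,\dots,x^K\in\mathcal X$ has at most $N$ constant pieces, then the tracker (2) satisfies

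$$
\sum_k\log\lambda^k(x^k)\le N\log(K|\mathcal X|)+2 .
$$

*Proof.* By (2), $\log\lambda^k(x)\le\log w^{k+1}(x)-\log w^k(x)+2/K$. Telescope on each piece, and use $1/(K|\mathcal X|)\le w^k(x)\le1$. ∎
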